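\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{The exact order of the basin--attractor trade-off for single-input systems of spectral radius one under saturated linear feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much disturbance rejection must be given up to enlarge the basin of attraction of a saturated linear feedback. It concerns discrete-time single-input plants that are stabilizable and have spectral radius one, under a fixed and sufficiently small noise bound. Among the stabilizing static gains that keep the noisy solutions issued from the ball of radius $R$ uniformly bounded, the best attractor radius is of exact order $R^{\nu-1}$, where $\nu$ is the largest multiplicity of an eigenvalue on the unit circle. The lower bound concerns the true trajectories and follows from an isoperimetric inequality. The upper bound is attained by an explicit gain, which can be computed from noisy data once these locate the plant within a small multiple of $R^{-\nu}$. For the same plants, the LMI conditions of Seuret and Tarbouriech cannot certify an order better than $R^{\nu-1/2}$, whereas a model-based linear anti-windup loop gives a bound independent of $R$.
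\end{abstract}

\section{Introduction}

A loop with a saturating actuator and bounded noise is usually assessed through two sets: its basin of attraction, which should be large, and its attractor, which should be small. Both are commonly estimated by ellipsoids computed from linear matrix inequalities (LMIs) \cite{HuLin,TGGQ}. Following the data-driven methods of \cite{vW,BDT}, Seuret and Tarbouriech \cite{ST} showed how to obtain a state-feedback gain and the two ellipsoids from noisy experiments. They observed numerically that improving one estimate degrades the other. Since their conditions are only sufficient, this leaves a basic question open. Is the conflict created by the conditions, or would every saturated linear feedback suffer from it?

Earlier results point in both directions. If the plant is stabilizable and has no exponentially unstable mode, low-gain feedback makes the basin arbitrarily large \cite{LS,Lin}. In continuous time, for disturbances added to the input before the saturation, low-and-high gain feedback also makes the attractor arbitrarily small \cite{SLT}. A discrete-time variant of this design appears in \cite{LSSM}. Neutrally stable plants admit global finite-gain designs \cite{LCS,BLS}, and boundedness under restricted classes of sustained disturbances is obtained in \cite{WSGS}. On the negative side, continuous-time chains of three or more integrators cannot be globally stabilized by saturated linear feedback \cite{Fuller,SY}; see \cite{Chitour} for more recent work on this question. The double integrator with such a feedback is not input-to-state stable, even for arbitrarily small disturbances \cite{ShiSaberi}. This last result is the closest to the present one. These obstructions are qualitative and concern particular plants. We are not aware of a bound relating the true basin to the true attractor for all gains.

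The present paper gives such a bound and shows that its order is exact. The plant is discrete-time, single-input, stabilizable and of spectral radius one. Let $\nu$ be the largest multiplicity of its eigenvalues on the unit circle. Let $r^*(R)$ be the best attractor radius among the stabilizing static gains whose basin, in the presence of noise of norm at most $\delta$, contains the ball of radius $R$. For every sufficiently small $\delta>0$, Theorem~\ref{th:main} states that
\[
c_\delta R^{\nu-1}\le r^*(R)\le C\delta R^{\nu-1},\qquad R\ge1 .
\]
Thus, for $\nu\ge2$, neither a better Lyapunov function nor more data can remove the conflict. The lower bound (Theorem~\ref{th:lower}) extends to stable linear dynamic controllers of any order, with a factor measuring their gain and memory. The upper bound (Theorem~\ref{th:upper}) is reached from sufficiently accurate data. Two complements locate the remaining losses. The conditions of \cite{ST} lose a further factor of order at least $\sqrt R$. Conversely, the conflict disappears when $\sat(u)$ is fed back to a fixed stable linear filter built from the model. Together with the lower bound, this shows that anti-windup can improve on linear controllers of bounded gain and memory by an unbounded factor.

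The lower bound rests on a volume balance. While the actuator is saturated, the closed loop preserves volume on the subspace of the unit-circle modes, whereas the noise inflates sets. A bounded invariant set must therefore lose volume in the strip where the actuator is not saturated. For a large invariant set this strip has to be wide, which forces some entries of the gain to be small.

The rest of the paper proceeds as follows. Section~\ref{sec:prob} states the problem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:data} gives the matching data-driven design. Section~\ref{sec:app} treats the LMI conditions, the anti-windup loop and an example. The lemmas are proved in the appendix.

\textbf{Notation.} The Euclidean and spectral norms are written $\|\cdot\|$, and $\mathcal B_R=\{x:\|x\|\le R\}$. A matrix is Schur if its spectral radius is less than one. The symbol $\ast$ stands for a symmetric block. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the plant. In Section~\ref{sec:lower} they may also depend on $\delta$.

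\section{Problem formulation}\label{sec:prob}

\subsection{System data}

Consider the system
\begin{equation}\label{eq:sys}
x^+=Ax+b\sat(u)+w,
\end{equation}
where $x=x_t\in\mathbb R^n$, $x^+=x_{t+1}$, $u\in\mathbb R$ and $\sat(u)=\sgn(u)\min(|u|,1)$. The following two assumptions hold throughout.

\begin{assumption}\label{as:noise}
The noise is an arbitrary sequence with $\|w_t\|\le\delta$, where $\delta>0$.
\end{assumption}

\begin{assumption}\label{as:plant}
The pair $(A,b)$ is stabilizable and $A$ has spectral radius one.
\end{assumption}

This is the only case in which the trade-off arises for arbitrarily large basins. If $A$ is Schur, then $u=0$ gives a global basin and an attractor of radius $O(\delta)$. If the spectral radius exceeds one, the radius of a ball contained in the basin is bounded independently of the controller.

\subsection{Preliminaries on scaled ellipsoids}

Let $\lambda_1,\dots,\lambda_J$ be the distinct eigenvalues of $A$ of modulus one, with algebraic multiplicities $\nu_1,\dots,\nu_J$. Set
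\[
\nu=\max_j\nu_j,\qquad d=\sum_j\nu_j,\qquad Q=\sum_j\frac{\nu_j(\nu_j+1)}2 .
\]
Split $\mathbb R^n=\mathcal V_c\oplus\mathcal V_s$ into the invariant subspaces of these eigenvalues and of the stable ones. Accordingly, write $x=z+s$ and $b=b_c+b_s$, and let $A_c,A_s$ be the restrictions of $A$.

Let $b_j$ be the component of $b$ in the generalized eigenspace of $\lambda_j$. By stabilizability, the vectors $e_{j,k}=(A/\lambda_j-I)^kb_j$, $0\le k<\nu_j$, form a basis of that space. Write $z=\sum z_{j,k}e_{j,k}$. As $z$ is real, conjugate eigenvalues carry conjugate coordinates. The equation $x^+=Ax+bv$ becomes
\begin{equation}\label{eq:jordan}
z_{j,0}^+=\lambda_jz_{j,0}+v,\qquad z_{j,k}^+=\lambda_j(z_{j,k}+z_{j,k-1})\quad(k\ge1),\qquad s^+=A_ss+b_sv .
\end{equation}
In particular, $A_c^tb_c$ has coordinates $\lambda_j^t\binom tk$, and $\|A_c^{\pm t}\|\le C(1+t)^{\nu-1}$ for $t\ge0$.

For a time scale $T\ge1$, define
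\[
|z|_T^2=\sum_{j,k}\frac{|z_{j,k}|^2}{T^{2k+2}},\qquad E_T=\{z\in\mathcal V_c:\ |z|_T\le1\}.
\]
Normalize the Lebesgue measure of $\mathcal V_c$ by $\vol(E_1)=1$. It is preserved by $A_c$. The definition and \eqref{eq:jordan} give
\begin{gather}
\vol(E_T)=T^Q,\qquad aE_T\subset E_{aT}\subset a^\nu E_T\quad(a\ge1),\label{eq:scale}\\
\bigl|\,|A_cz|_T-|z|_T\bigr|\le\frac{|z|_T}T,\qquad |b_c|_T=\frac{\sqrt J}T.\label{eq:step}
\end{gather}
Together with \eqref{eq:step}, the next lemma says that $E_T$ is, up to constants, the set reachable in $T$ steps with bounded inputs.

\begin{lemma}\label{lem:reach}
There exist $\tau_0,C_0\ge1$ such that, for every integer $\tau\ge\tau_0$, there is a linear map $\xi\mapsto(v_0,\dots,v_{\tau-1})$ from $\mathcal V_c$ to $\mathbb R^\tau$ with
\[
\sum_{t<\tau}A_c^{\tau-1-t}b_cv_t=\xi,\qquad \max_t|v_t|\le C_0|\xi|_\tau .
\]
\end{lemma}

We also use an elementary bound on strips. For a centered ellipsoid $E\subset\mathcal V_c$ and a nonzero linear form $\ell$,
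\begin{equation}\label{eq:slab}
\vol\{z\in E:\ |\ell z|\le h\}\le\frac{Ch}{\max_E|\ell z|}\vol(E),
\end{equation}
as one sees by mapping $E$ to the unit ball.

\subsection{Control objectives}

The objectives are those of \cite{ST}, stated here for the trajectories themselves instead of ellipsoidal estimates. Given $R,r>0$ and the feedback $u=Kx$, they read as follows.
\begin{itemize}
\item[(P1)] The matrix $A+bK$ is Schur and, for $w=0$, all solutions issued from $\mathcal B_R$ tend to the origin.
\item[(P2)] Under Assumption~\ref{as:noise}, all solutions issued from $\mathcal B_R$ remain in a common bounded set and satisfy $\limsup_t\|x_t\|\le r$.
\item[(P3)] Determine the infimum $r^*(R)$ of the radii $r$ for which some $K$ achieves (P1) and (P2).
\end{itemize}
No bound is imposed on the overshoot or on the convergence time, and $r$ may exceed $R$.

\section{Model-based limitation of linear feedback}\label{sec:lower}

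\subsection{An isoperimetric inequality}

The following lemma expresses that a set which is almost invariant under $A_c$ and under translations along $b_c$ must have a large volume. Its proof adapts the averaging argument of Coulhon and Saloff-Coste \cite{CSC} for isoperimetry in groups.

\begin{lemma}\label{lem:iso}
Let $f:\mathcal V_c\to[0,1]$ be integrable. Assume that
\[
\|f\circ A_c-f\|_{L^1}\le\eta,\qquad \|f(\cdot+ab_c)-f\|_{L^1}\le\eta\quad\text{for all }|a|\le1 .
\]
Then $\vol\{f=1\}\le C\eta\bigl(1+\|f\|_{L^1}^{1/Q}\bigr)$.
\end{lemma}

\subsection{Lower bound on the attractor}

Consider the linear controllers
\begin{equation}\label{eq:ctrl}
u_t=\sum_{i=0}^tK_ix_{t-i}+K_t'x_0,\qquad
\kappa:=1+\sum_{i\ge0}(1+i)^\nu\|K_i\|+\sup_{t\ge0}\,(1+t)\|K_t'\|<\infty .
\end{equation}
This class contains the static gains. It also contains every linear dynamic output feedback with a Schur state matrix, of any order, whose initial state is zero or linear in $x_0$. These controllers have no access to $\sat(u)$.

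\begin{theorem}\label{th:lower}
Under Assumptions~\ref{as:noise} and~\ref{as:plant}, there exist $c,R_0>0$, depending only on $(A,b,\delta)$, with the following property. Let $R\ge R_0$, and assume that the solutions of \eqref{eq:sys}, \eqref{eq:ctrl} issued from $\mathcal B_R$ remain in a common bounded set. Then:
\begin{itemize}
\item for every $\xi\in\frac{c}{\kappa R}E_R$, some solution with $x_0=0$ satisfies $z_t=\xi$ for infinitely many $t$;
\item in particular, some solution with $x_0=0$ satisfies $\limsup_t\|x_t\|\ge cR^{\nu-1}/\kappa$.
\end{itemize}
For a static gain $K$ such that $A+bK$ is Schur, both conclusions hold with $\kappa$ replaced by $1$.
\end{theorem}

\begin{pf}
Let $\theta=\min(1,\delta/\|b\|)$. We only use initial states in $\mathcal V_c$ and noises $w_t=a_tb$ with $|a_t|\le\theta$. The plant then obeys \eqref{eq:jordan} with $s_0=0$ and $v_t=\sat(u_t)+a_t\in[-2,2]$. By equivalence of norms and \eqref{eq:scale}, we may change $R$ by a constant factor and assume that the solutions issued from $RE_1$ remain in a bounded set.

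These solutions lie in the controllable subspace. On that subspace, Ackermann's formula expresses a static gain as an affine function of the coefficients of the closed-loop polynomial, and these are bounded when $A+bK$ is Schur. After composing $K$ with the orthogonal projection on that subspace, we thus have $\kappa\le C$. The last assertion therefore follows from the proof of the others.

\emph{Step 1: reduction to a relay.}
Define the linear form $\ell=\sum_{i\ge0}K_iA_c^{-i}$ on $\mathcal V_c$. Take any input sequence $v$, and let $\bar v=\sup_i|v_i|$. Then $\|s_t\|\le C\bar v$, and
\[
\|z_{t-i}-A_c^{-i}z_t\|\le C(1+i)^\nu\bar v\quad(i\le t),\qquad
\|A_c^{-i}z_t\|\le C(1+i)^\nu\Bigl(\bar v+\frac{|z_0|_1}{1+t}\Bigr)\quad(i>t).
\]
Summing against $\|K_i\|$ gives
\begin{equation}\label{eq:approx}
|u_t-\ell z_t|\le C\kappa\Bigl(\bar v+\frac{|z_0|_1}{1+t}\Bigr).
\end{equation}

Let $\beta\in(0,1/2)$ be a constant to be fixed in Step 2, and set $t_0=\lceil\beta^2R\rceil$. Take $\Gamma=C\kappa\beta^{-2}$, with $C$ so large that $\Gamma>|\ell A_c^{-1}b_c|$ and that $|u_t-\ell z_t|\le\Gamma-1$ for $t\ge t_0$ along the solutions issued from $RE_1$.

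Let $\mathcal S$ be the set of all values $z_t$, $t\ge t_0$, of these solutions. It is bounded, and it is a countable union of compact sets. With $\Sigma=\{z:|\ell z|\ge\Gamma\}$, we have
\begin{equation}\label{eq:inv}
z\in\mathcal S\cap\Sigma,\quad |a|\le\theta\quad\Longrightarrow\quad \Psi_a(z):=A_cz+b_c\bigl(\sgn(\ell z)+a\bigr)\in\mathcal S .
\end{equation}
Define
\[
M(T)=\max_{E_T}|\ell z|,\qquad \varphi(T)=T^{-Q}\vol(\mathcal S\cap E_T).
\]
By \eqref{eq:scale}, $aM(T)\le M(aT)\le a^\nu M(T)$ for $a\ge1$. Steps 2 and 3 prove that
\begin{equation}\label{eq:key}
M(R)\le C\kappa R .
\end{equation}

\emph{Step 2: the set $\mathcal S$ has positive density at scale $R$.}
Let $\tau=\lfloor\beta R\rfloor$, with $R$ so large that $\tau\ge\tau_0$ and $t_0+2\nu\le2\beta\tau$. Until $\beta$ is fixed, the constants do not depend on it. Set $m_t=\max_{E_1}|\ell A_c^tz|$ and $m=\max_{0\le t<\tau}m_t$.

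If $\tau m\le\Gamma$, Lemma~\ref{lem:reach} gives $M(\tau)\le C\Gamma$, which implies \eqref{eq:key} for any fixed $\beta$. Assume from now on that $\tau m>\Gamma$.

Call a time $t<\tau$ \emph{undecided} for $z_0$ if $t<t_0$ or $|\ell A_c^tz_0|\le(2\sqrt J+1)\tau m$. For every noise, $|\ell z_t-\ell A_c^tz_0|\le2\sqrt J\tau m$. Hence, at all other times $t<\tau$, we have $\sat(u_t)=\sgn(\ell A_c^tz_0)$ independently of the noise.

We claim that some $z_0\in RE_1$ has at most $C\beta^{1/(2\nu)}\tau$ undecided times. With $e_{j,k}=0$ for $k\ge\nu_j$, the quantity
\[
m_t^2=\sum_{j,k}\Bigl|\sum_{i\ge0}\tbinom ti\,\ell e_{j,k+i}\Bigr|^2
\]
is a polynomial in $t$ of degree at most $2\nu-2$. Let $n_0$ be the number of times $t<\tau$ with $m_t^2<\beta m^2$. If $n_0\ge2\nu$, we can choose $2\nu-1$ of them at mutual distances at least $n_0/(4\nu)$. Lagrange interpolation at these nodes gives $m^2\le C\beta m^2(\tau/n_0)^{2\nu}$. In all cases, $n_0\le2\nu+C\beta^{1/(2\nu)}\tau$.

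Now draw $z_0$ uniformly in $RE_1$. By \eqref{eq:slab}, a time $t\ge t_0$ with $m_t^2\ge\beta m^2$ is undecided with probability at most $C\tau m/(Rm_t)\le C\sqrt\beta$. Taking the expected number of undecided times proves the claim.

Fix such a $z_0$. For $\xi\in(\theta/C_0)E_\tau$, use as noise $(a_t)$ the sequence that Lemma~\ref{lem:reach} associates with $\xi$. Then
\[
z_\tau=\bar z+\xi+h(\xi),\qquad h(\xi)=\sum_{t\ \mathrm{undecided}}A_c^{\tau-1-t}b_c\sat(u_t),
\]
where $\bar z$ does not depend on $\xi$ and $h$ is continuous. By \eqref{eq:step}, $|h(\xi)|_\tau\le C\beta^{1/(2\nu)}$. Fix $\beta$ so that this bound is at most $\theta/(2C_0)$.

For each $\zeta\in\frac{\theta}{2C_0}E_\tau$, the map $\xi\mapsto\zeta-h(\xi)$ sends $(\theta/C_0)E_\tau$ into itself. It has a fixed point by Brouwer's theorem, and the corresponding solution reaches $z_\tau=\bar z+\zeta$. Thus $\mathcal S$ contains $\bar z+\frac\theta{2C_0}E_\tau$. Since $|z_0|_R\le1$ and $\tau\le R$, \eqref{eq:step} gives $|z_\tau|_R\le C_1$ for a constant $C_1\ge1$. By \eqref{eq:scale}, there is a constant $\varphi_1>0$ such that
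\begin{equation}\label{eq:dens}
\varphi(C_1R)\ge\varphi_1 .
\end{equation}

\emph{Step 3: volume balance.}
The map $\Psi_a$ is injective on $\Sigma$. Indeed, if two points $z,z'$ in opposite half-spaces had the same image, we would get $2\Gamma\le|\ell(z-z')|=2|\ell A_c^{-1}b_c|$. On each half-space, $\Psi_a$ is affine and preserves volume.

Let $T\ge2$, and let $f(z)=\min\{1,(2-|z|_T)_+\}$ on $\mathcal S$, with $f=0$ elsewhere. Then $f=1$ on $\mathcal S\cap E_T$, and $f=0$ outside $\mathcal S\cap2E_T$, a set of volume at most $(2T)^Q\varphi(2T)$. By \eqref{eq:slab},
\[
L:=\vol(4E_T\setminus\Sigma)\le C\kappa T^Q/M(T).
\]

For $|a|\le\theta$, define $f_a$ by $f_a(\Psi_a(z))=f(z)$ for $z\in\Sigma$, and $f_a=0$ outside $\Psi_a(\Sigma)$. By \eqref{eq:inv} and \eqref{eq:step}, $f(\Psi_a(z))\ge f(z)-C/T$ on $\mathcal S\cap\Sigma\cap2E_T$. Moreover, $\int(f-f_a)\le L$. Hence
\[
\|f_a-f\|_{L^1}=2\int(f_a-f)_++\int(f-f_a)\le\eta_0:=CT^{Q-1}\varphi(2T)+L .
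\]

Since $f_a=f_0(\cdot-ab_c)$, the triangle inequality gives $\|f(\cdot-ab_c)-f\|_{L^1}\le2\eta_0$ for $|a|\le\theta$. By iteration, the bound $2\lceil1/\theta\rceil\eta_0$ holds for $|a|\le1$. Next, for $z\in\Sigma$,
\[
|f(A_cz)-f(z)|\le\sum_\pm|f(A_cz)-f(A_cz\pm b_c)|+|f(\Psi_0(z))-f_0(\Psi_0(z))| .
\]
The integral of the right-hand side over $\Sigma$ is at most $C\eta_0$. Outside $\Sigma$, the integral of the left-hand side is at most $L$, because $f$ and $f\circ A_c$ vanish outside $4E_T$.

Lemma~\ref{lem:iso} therefore applies with $\eta=C\eta_0$. After division by $T^Q$, it gives
\begin{equation}\label{eq:balance}
\varphi(T)\le C_2\Bigl(\frac{\kappa T}{M(T)}+\varphi(2T)\Bigr)\Bigl(\frac1T+\varphi(2T)^{1/Q}\Bigr),\qquad T\ge2 .
\end{equation}

Let $\varphi_0=\min\{\varphi_1,(4C_2)^{-Q}\}$ and $R\ge\max(2,4C_2)$. As $\mathcal S$ is bounded, $\varphi(T)\to0$ when $T\to\infty$. By \eqref{eq:dens}, there is a largest $T$ of the form $2^iC_1R$, $i\ge0$, with $\varphi(T)\ge\varphi_0$. Then $\varphi(2T)<\varphi_0$, and \eqref{eq:balance} yields
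\[
\varphi_0\le\frac12\Bigl(\frac{\kappa T}{M(T)}+\varphi_0\Bigr).
\]
Thus $M(R)/R\le M(T)/T\le\kappa/\varphi_0$, which is \eqref{eq:key}.

\emph{Step 4: a large persistent response.}
Let now $\tau=\lceil R\rceil$ and $\xi\in\mathcal V_c$. Applying Lemma~\ref{lem:reach} to $\xi$ and to $-A_c^\tau\xi$ gives a $2\tau$-periodic input $v$ that drives $z$ from $0$ to $\xi$ and back to $0$ in each period. By \eqref{eq:step}, $|v_t|+|z_t|_\tau\le C|\xi|_R$.

Let $u$ be the output of \eqref{eq:ctrl} along this trajectory, started at $x_0=0$. By \eqref{eq:approx} and \eqref{eq:key},
\[
|u_t|+|v_t|\le C\bigl(M(\tau)+\kappa\bigr)|\xi|_R\le C\kappa R\,|\xi|_R .
\]
This is at most $\theta$ when $\xi\in\frac c{\kappa R}E_R$. Then $\sat(u_t)=u_t$, the noise $a_t=v_t-u_t$ is admissible, and the trajectory is a closed-loop solution. This proves the first assertion. The second follows because $E_R$ contains points of norm at least $cR^\nu$.
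\end{pf}

\begin{remark}
For a stabilizing static gain, \eqref{eq:key} means that $|Ke_{j,k}|\le CR^{-k}$. This is the scaling of the low-and-high gain design of Section~\ref{sec:data}, and no gain with a large basin can exceed it.
\end{remark}

\begin{remark}
Let $\nu\ge2$ and $\delta>0$. For every controller \eqref{eq:ctrl}, the set reachable from some ball is unbounded. Otherwise Theorem~\ref{th:lower} would apply for all large $R$, and the set reachable from the origin would itself be unbounded. This is a discrete-time counterpart of \cite{ShiSaberi} for all the plants considered here.
\end{remark}

\section{Data-driven design of optimal order}\label{sec:data}

\subsection{Data collections and assumption}

As in \cite{ST}, the columns of $\mathcal X$, $\mathcal X^+$ and $\mathcal U$ are samples of $x$, $x^+$ and $\sat(u)$. They satisfy $\mathcal X^+=[A\ \,b]\mathcal Z+\omega$, where $\mathcal Z=[\mathcal X^\top\ \mathcal U^\top]^\top$ and the noise matrix $\omega$ is unknown.

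\begin{assumption}\label{as:data}
The matrix $\mathcal Z$ has full row rank, and $\omega\omega^\top\preceq\Delta$ for a known matrix $\Delta$.
\end{assumption}

Let $\mathcal C$ be the set of plants $[A'\ \,b']$ whose residual $\mathcal X^+-[A'\ \,b']\mathcal Z$ satisfies the same bound as $\omega$. Define the least-squares estimate and the noise-to-signal ratio by
\[
[\hat A\ \,\hat b]=\mathcal X^+\mathcal Z^\dagger,\qquad \varrho=\|\Delta\|^{1/2}/\sigma_{\min}(\mathcal Z).
\]
Multiplying the residual by the pseudoinverse $\mathcal Z^\dagger$ shows that every element of $\mathcal C$ is within $\varrho$ of the estimate. Hence the estimate and all of $\mathcal C$ are within $2\varrho$ of $[A\ \,b]$.

\subsection{Construction of the gain}

Given a pair $(\hat A,\hat b)$ and $T>1$, let $\hat\lambda_1,\dots,\hat\lambda_{\hat d}$ be the eigenvalues of $\hat A$ of modulus greater than $1-1/T$, counted with multiplicity. Let $G$ be the row that vanishes on the invariant subspace of the other eigenvalues, and for which each $\hat\lambda_i$ is replaced by $(1-1/T)\hat\lambda_i$ in the spectrum of $\hat A+\hat bG$. Set
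\begin{equation}\label{eq:gain}
K_T=\frac T{2\hat d}\,G .
\end{equation}
The row $G$ is the eigenvalue-assignment low gain of \cite{Lin}, and its amplification follows the low-and-high gain idea of \cite{SLT,LSSM}. The contribution here is an estimate that is uniform in $T$ and in the model error. It uses the following lemma, a variant of the passivity argument for neutrally stable plants \cite{LCS,BLS}.

\begin{lemma}\label{lem:fast}
There exist $\epsilon_1,\gamma_0,C>0$ with the following property. Consider
\[
p_j^+=\lambda_jp_j+\sat(u)+\gamma_j,\qquad u=-\frac1{2d}\sum_j\alpha_j\lambda_jp_j,
\]
where $p,\gamma,\alpha\in\mathbb C^J$ take conjugate values on conjugate eigenvalues, and $\alpha$ is constant with $|\alpha_j-\nu_j|\le\epsilon_1$. If $\|\gamma(t)\|\le\bar\gamma\le\gamma_0$ for all $t$, then
\[
\sup_t\|p(t)\|\le C(\|p(0)\|+\bar\gamma),\qquad \limsup_t\|p(t)\|\le C\bar\gamma .
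\]
\end{lemma}

\subsection{Data-driven stabilization and exact order of the trade-off}

Define the norm $N_T(x)=T|z|_T+\|s\|$. It satisfies
\begin{equation}\label{eq:NT}
N_T(x)\le C\|x\|,\qquad \|x\|\le CT^{\nu-1}N_T(x).
\end{equation}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:noise} and~\ref{as:plant}, there exist $c,C,\delta_0,\epsilon_0,T_0>0$, depending only on $(A,b)$, with the following property. Let $T\ge T_0$ and $\delta\le\delta_0$, and let $[\hat A\ \,\hat b]$ and $[A'\ \,b']$ be within $\epsilon_0T^{-\nu}$ of $[A\ \,b]$. Then:
\begin{itemize}
\item the gain \eqref{eq:gain} is well defined, $|K_Tx|\le CN_T(x)$, and $A'+b'K_T$ is Schur;
\item every solution of $x^+=A'x+b'\sat(K_Tx)+w$ with $N_T(x_0)\le cT$ satisfies
\[
\sup_tN_T(x_t)\le CT,\qquad \limsup_tN_T(x_t)\le C\limsup_t\|w_t\| .
\]
\end{itemize}
\end{theorem}

\begin{pf}
Let $\rho=\epsilon_0T^{-\nu}$. We write $o(1)$ for quantities that are uniformly small when $\epsilon_0$ and $1/T_0$ are small.

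\emph{Step 1: coordinates of the gain.}
Let $\hat\Pi_j$ be the spectral projection of $\hat A$ associated with a small fixed disc around $\lambda_j$. It depends smoothly on $\hat A$. Define a real matrix $\Theta$ by
\[
\Theta e_{j,k}=(\hat A/\lambda_j-I)^k\hat\Pi_j\hat b,\qquad \Theta s=\Bigl(I-\sum_j\hat\Pi_j\Bigr)s\quad(s\in\mathcal V_s).
\]
Then $\Theta=I+O(\rho)$. The characteristic polynomial of $\hat A$ on the range of $\hat\Pi_j$ differs from $(\zeta-\lambda_j)^{\nu_j}$ by $O(\rho)$. Its roots are therefore within $C\epsilon_0^{1/\nu}/T$ of $\lambda_j$. The remaining eigenvalues stay in a fixed disc of radius less than one. Hence the construction selects exactly these roots, and $\hat d=d$. They are controllable because $\Theta$ is invertible. Thus $K_T$ is well defined, and it vanishes on $\Theta\mathcal V_s$.

The ratio of the closed-loop and open-loop characteristic polynomials is
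\[
1-G(\zeta I-\hat A)^{-1}\hat b=\prod_{i=1}^d\Bigl(1+\frac{\hat\lambda_i}{T(\zeta-\hat\lambda_i)}\Bigr).
\]
On the circle $\zeta=\lambda_j(1+\sigma/T)$, $|\sigma|=1$, this product equals $(1+1/\sigma)^{\nu_j}+o(1)$. Cauchy's formula on that circle gives
\[
K_T\Theta e_{j,k}=\frac1{2\pi\mathrm i}\oint\Bigl(\frac\zeta{\lambda_j}-1\Bigr)^kK_T(\zeta I-\hat A)^{-1}\hat b\,\mathrm d\zeta=-\frac{\lambda_j\alpha_{j,k}}{2d\,T^k},\qquad \alpha_{j,k}=\binom{\nu_j}{k+1}+o(1).
\]

\emph{Step 2: fast and slow variables.}
From now on, $z_{j,k}$ and $s$ are the coordinates of $\Theta^{-1}x$. Set
\[
q_{j,k}=T^{-k}z_{j,k}\quad(k\ge1),\qquad p_j=z_{j,0}+\sum_{k\ge1}\frac{\alpha_{j,k}}{\alpha_{j,0}}q_{j,k},\qquad X=\|p\|+\|q\|+\|s\| .
\]
By \eqref{eq:NT}, $N_T(\Theta^{-1}x-x)\le C\rho T^{\nu-1}N_T(x)$. Hence $X$ and $N_T(x)$ are equivalent, uniformly in $T$. Moreover, $u=-\frac1{2d}\sum_j\alpha_{j,0}\lambda_jp_j$, so that $|u|\le C\|p\|\le CN_T(x)$.

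The vector $\Theta^{-1}x$ obeys \eqref{eq:jordan} with $v=\sat(u)$, up to an additive error of norm at most
\[
C\bigl(\|w\|+\rho\|x\|+\rho|u|\bigr)\le C\eta,\qquad \eta:=\|w\|+X/T .
\]
Substituting the definitions of $p$ and $q$ gives
\begin{equation}\label{eq:cascade}
p_j^+=\lambda_jp_j+\sat(u)+O(\eta),\quad
q_j^+=\lambda_j\Bigl(I+\frac{H_j}T\Bigr)q_j+O\Bigl(\frac{\|p\|+\eta}T\Bigr),\quad
s^+=A_ss+O(\|p\|+\eta).
\end{equation}
Here $q_j=(q_{j,k})_{k\ge1}$, which is absent if $\nu_j=1$, and $H_j$ is a companion matrix with characteristic polynomial
\[
\sum_{k=0}^{\nu_j-1}\frac{\alpha_{j,k}}{\alpha_{j,0}}\sigma^{\nu_j-1-k}.
\]
Up to $o(1)$ in its coefficients, this polynomial is $((\sigma+1)^{\nu_j}-\sigma^{\nu_j})/\nu_j$, whose roots have real part $-1/2$. In the norm given by a Lyapunov matrix of the limiting companion matrix, $I+H_j/T$ therefore has norm at most $1-c/T$.

\emph{Step 3: small-gain argument.}
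Apply Lemma~\ref{lem:fast} to the first equation of \eqref{eq:cascade}, and sum geometric series in the other two. This gives constants $\bar\eta>0$ and $C_3\ge1$, independent of $T$, with two properties:
\begin{itemize}
\item[(a)] if $\eta_i\le h\le\bar\eta$ for all $i<t$, then $X_t\le C_3(X_0+h)$;
\item[(b)] if $\eta_t\le\bar\eta$ for all $t$, then $\limsup_tX_t\le C_3\limsup_t\eta_t$.
\end{itemize}
Take $T_0\ge2C_3$ and $\delta_0=\bar\eta/4$. Suppose that $h\le\bar\eta$, $\|w_t\|\le h/4$ and $X_0\le hT/(4C_3)$. By (a) and induction, $X_t\le3hT/4$ and $\eta_t\le h$ for all $t$.

With $h=\bar\eta$, this is the uniform bound. Property (b) and $C_3/T\le1/2$ then give $\limsup_tX_t\le2C_3\limsup_t\|w_t\|$. With $w=0$ and $h$ arbitrarily small, the same estimates show that the origin is asymptotically stable. The loop is linear near the origin, so $A'+b'K_T$ is Schur.
\end{pf}

Combining the two bounds gives the main result, which solves (P3) up to constant factors.

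\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:noise} and~\ref{as:plant}, there exist $\delta_0,c,C,C_4>0$, depending only on $(A,b)$, such that the following statements hold for every $\delta\in(0,\delta_0]$.
\begin{itemize}
\item There exists $c_\delta>0$ such that $c_\delta R^{\nu-1}\le r^*(R)\le C\delta R^{\nu-1}$ for all $R\ge1$.
\item Under Assumption~\ref{as:data}, let $R\ge1$ satisfy $\varrho R^\nu\le c$. The gain \eqref{eq:gain}, computed from the least-squares estimate with $T=C_4R$, achieves (P1) and (P2) with $r=C\delta R^{\nu-1}$ for every plant in $\mathcal C$.
\end{itemize}
\end{theorem}

\begin{pf}
By \eqref{eq:NT}, for $C_4\ge T_0$ large enough, Theorem~\ref{th:upper} with $T=C_4R$ covers all initial states in $\mathcal B_R$. It gives $\limsup_t\|x_t\|\le C\delta R^{\nu-1}$, and $x_t\to0$ when $w=0$. It applies to the estimate and to every plant in $\mathcal C$ as soon as $2\varrho\le\epsilon_0T^{-\nu}$, which proves the second statement. Taking both pairs equal to $(A,b)$ gives the upper bound on $r^*(R)$.

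For $R\ge R_0$, the lower bound is Theorem~\ref{th:lower}. For $R<R_0$, it suffices to note that $r^*(R)\ge\delta$, since the noise can always be chosen so that $\|x^+\|\ge\delta$.
\end{pf}

\begin{remark}
In the range $\varrho R^\nu\le c$, exact knowledge of the model thus improves the attractor of a static gain by at most a factor independent of $R$. The constants depend on the unknown plant. Theorem~\ref{th:main} therefore gives the order of the performance, and does not replace a numerical certificate for a given data set.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Conservatism of the LMI conditions}

For one input, the conditions of \cite[Th.~1]{ST} ask for $\mu\in(0,1)$, $\varepsilon>1$, a symmetric matrix $W$, a scalar $S$ and rows $Y,Z$ such that
\begin{equation}\label{eq:lmi}
\begin{bmatrix}(1-\mu)W&Y^\top+Z^\top&WA^\top+Y^\top b^\top\\ \ast&2S&Sb^\top\\ \ast&\ast&W-\frac{\delta^2\varepsilon}\mu I\end{bmatrix}\succ0,\qquad
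\begin{bmatrix}W&Z^\top\\ \ast&1\end{bmatrix}\succ0 .
\end{equation}
The basin is then estimated by $\mathcal E=\{x:x^\top W^{-1}x\le1\}$, and the attractor by $\varepsilon^{-1/2}\mathcal E$. The data-driven conditions of \cite[Th.~2]{ST} imply \eqref{eq:lmi} for the true plant, so the next statement covers them too. Ellipsoidal bounds with a single decay rate are known to be conservative even without saturation \cite{VD}. Here the loss can be measured against the optimum.

\begin{proposition}\label{pr:lmi}
Under Assumption~\ref{as:plant}, there exist $c,R_0>0$, depending only on $(A,b)$, with the following property. If \eqref{eq:lmi} holds and $\mathcal B_R\subset\mathcal E$ with $R\ge R_0$, then $\varepsilon^{-1/2}\mathcal E$ contains a point of norm at least $c\delta R^{\nu-1/2}$.
\end{proposition}

\begin{pf}
Restricting the first inequality to vectors of the form $(\xi,-(Y+Z)\xi/S,\zeta)$ gives
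\[
\begin{bmatrix}(1-\mu)W&(AW-bZ)^\top\\ \ast&W\end{bmatrix}\succ0 .
\]
Hence the input $v=-ZW^{-1}x$ maps $\mathcal E$ into $\sqrt{1-\mu}\,\mathcal E$. By the second inequality, $|v|\le1$ on $\mathcal E$.

Let $R_1^2\ge R^2$ be the smallest eigenvalue of $W$, and let $a=R_1/\|b\|$, so that $ab\in\mathcal E$. Choose $j$ with $\nu_j=\nu$, and let $h=\max_{\mathcal E}|z_{j,0}|\ge a$. By \eqref{eq:jordan}, $h-1\le\sqrt{1-\mu}\,h$, and thus $\mu\le2/a$. The last diagonal block of the first inequality in \eqref{eq:lmi} now gives
\[
\varepsilon\le\mu R_1^2/\delta^2\le CR_1/\delta^2 .
\]

The solution issued from $ab$ under the input $v$ stays in $\mathcal E$ and satisfies $|z_{j,\nu-1}|\ge(a-t)\binom t{\nu-1}$ at time $t$. For $t=\lfloor a/2\rfloor$ and $R_0$ large, its norm is at least $cR_1^\nu$. Multiplying by $\varepsilon^{-1/2}$ concludes the proof.
\end{pf}

For $\delta\le\delta_0$ and large $R$, the radius certified by \eqref{eq:lmi} is therefore at least $c\sqrt R\,r^*(R)$, whatever the value of $\mu$. When $\nu=1$, the growth of the estimated attractor is due entirely to the conditions.

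\subsection{Removal of the trade-off by anti-windup}

Assume that the model is known. Fix $F$ such that $A+bF$ is Schur, and compute $K_T$ from $(A,b)$. In the spirit of the anti-windup scheme of Teel and Kapoor \cite{TK}, consider
\begin{equation}\label{eq:aw}
u=K_T(x-\chi)+F\chi,\qquad \chi^+=(A+bF)\chi+x^+-Ax-b\sat(u),\qquad \chi_0=0 .
\end{equation}
This controller has the form \eqref{eq:ctrl}, plus a convolution of the past values of $\sat(u)$. All its coefficients decay exponentially, uniformly in $T$.

\begin{proposition}\label{pr:aw}
Under Assumptions~\ref{as:noise} and~\ref{as:plant}, there exist $\delta_1,C>0$, depending only on $(A,b)$, with the following property. For $\delta\le\delta_1$, $R\ge1$ and $T=C_4R$, the solutions of \eqref{eq:sys}, \eqref{eq:aw} issued from $\mathcal B_R$ remain in a common bounded set and satisfy $\limsup_t\|x_t\|\le C\delta$. They tend to the origin when $w=0$.
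\end{proposition}

\begin{pf}
Since $\chi^+=(A+bF)\chi+w$, we have $\|\chi_t\|\le C\delta$, and $\chi=0$ when $w=0$. The difference $\tilde x=x-\chi$ obeys
\[
\tilde x^+=A\tilde x+b\sat(K_T\tilde x)+\tilde w,\qquad \tilde w=b\bigl(\sat(K_T\tilde x+F\chi)-\sat(K_T\tilde x)-F\chi\bigr),
\]
with $\|\tilde w\|\le C\delta$. For $\delta_1$ small, Theorem~\ref{th:upper} gives uniform boundedness and $\limsup_t(|K_T\tilde x_t|+|F\chi_t|)\le C\delta<1$. Thus $\tilde w_t=0$ for large $t$, and Theorem~\ref{th:upper} gives $\tilde x_t\to0$.
\end{pf}

\subsection{Example}

For the triple integrator, $\nu=d=3$ and the gain \eqref{eq:gain} is explicit:
\[
A=\begin{bmatrix}1&0&0\\1&1&0\\0&1&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad K_T=-\begin{bmatrix}\dfrac12&\dfrac1{2T}&\dfrac1{6T^2}\end{bmatrix}.
\]
For small $\delta$ and large $T$, its basin contains a ball of radius $R$ proportional to $T$. The constant noise $w=\delta b$ creates the equilibrium $(0,0,6\delta T^2)$, in agreement with the order $R^2$ of Theorem~\ref{th:main}. No static gain achieves a smaller order. The LMI conditions certify at best the order $R^{5/2}$, while the attractor of \eqref{eq:aw} stays bounded as $R$ grows.

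\section{Conclusion}

For stabilizable discrete-time single-input plants of spectral radius one and a fixed small noise bound, a basin of radius $R$ under saturated static feedback costs an attractor of order $R^{\nu-1}$. This order is reached from sufficiently accurate noisy data. The conflict observed in \cite{ST} thus has two causes for these plants: a factor of order at least $\sqrt R$ comes from the conditions, and the factor $R^{\nu-1}$ comes from the feedback structure. Feeding back the saturated input removes the latter.

Three questions remain open. The dependence of the lower constant on $\delta$ has not been optimized. The lower bound weakens as $\kappa$ grows, so it does not settle the case of dynamic controllers whose poles approach the unit circle as $R$ increases. Finally, with several independently saturated inputs, the exponent should also depend on how the actuators share the Jordan chains.

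\section*{Appendix: Proofs of the lemmas}

\subsection*{Proof of Lemma~\ref{lem:reach}}

For $0\le t<\tau$, let $g_t\in\mathbb C^d$ have entries $\lambda_j^t\binom tk\tau^{-k}$, which are of modulus at most one. Let $\mathcal G_\tau=\tau^{-1}\sum_tg_tg_t^*$. As $\tau\to\infty$, the entries of $\mathcal G_\tau$ that couple distinct eigenvalues tend to zero, by summation by parts. The entries $(k,l)$ of a diagonal block tend to $\int_0^1\frac{\sigma^{k+l}}{k!\,l!}\,\mathrm d\sigma$. Each limiting block is the Gram matrix of independent functions, so $\|\mathcal G_\tau^{-1}\|\le C$ for large $\tau$.

Let $\tilde\xi$ have entries $\xi_{j,k}\tau^{-k-1}$, so that $\|\tilde\xi\|=|\xi|_\tau$. Set $v_{\tau-1-t}=g_t^*\mathcal G_\tau^{-1}\tilde\xi$. These numbers are real by conjugate symmetry, and they are bounded by $C|\xi|_\tau$. They satisfy $\tau^{-1}\sum_tg_tv_{\tau-1-t}=\tilde\xi$, which is the required identity in scaled coordinates. \hfill$\square$

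\subsection*{Proof of Lemma~\ref{lem:iso}}

For a volume-preserving bijection $\Psi$ of $\mathcal V_c$, call $\|f\circ\Psi-f\|_{L^1}$ the cost of $\Psi$. The cost is subadditive under composition and unchanged under inversion. The translation by $aA_c^tb_c$ is the composition of $A_c^{-t}$, the translation by $ab_c$, and $A_c^t$. Its cost is therefore at most $(2t+|a|+1)\eta$.

Let $\tau$ be the smallest integer with $\tau\ge\tau_0$ and $\tau^Q\ge2\|f\|_{L^1}$. By Lemma~\ref{lem:reach}, $E_\tau$ is contained in $C_0\tau$ times the convex hull of $\{\pm A_c^tb_c:0\le t<\tau\}$. By Carath\'eodory's theorem, each $\xi\in E_\tau$ is a sum of $d+1$ terms $a_iA_c^{t_i}b_c$ with $t_i<\tau$ and $\sum_i|a_i|\le C_0\tau$. The translation by $\xi$ thus costs at most $C\tau\eta$.

Consequently, the average $\bar f(z)=\tau^{-Q}\int_{E_\tau}f(z+\xi)\,\mathrm d\xi$ satisfies $\|f-\bar f\|_{L^1}\le C\tau\eta$. It also satisfies $\bar f\le\tau^{-Q}\|f\|_{L^1}\le1/2$ everywhere. Hence $\frac12\vol\{f=1\}\le C\tau\eta$, and the lemma follows from $\tau\le C(1+\|f\|_{L^1}^{1/Q})$. \hfill$\square$

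\subsection*{Proof of Lemma~\ref{lem:fast}}

Take $\epsilon_1\le1/2$. Use the norm $|p|^2=\sum_j\nu_j|p_j|^2$, and let $\psi(a)=a\min(a,1)$ for $a\ge0$. Write $\sigma=\sat(u)$. Then
\[
\sum_j\nu_j\lambda_jp_j=-2du+O(\epsilon_1|p|),\qquad \sigma^2\le u\sigma=\psi(|u|),\qquad |\sigma|\le C\min(|p|,1).
\]
Expanding $\sum_j\nu_j|\lambda_jp_j+\sigma+\gamma_j|^2$ gives
\begin{equation}\label{eq:diss}
|p^+|^2\le|p|^2-3d\,\psi(|u|)+C\epsilon_1\psi(|p|)+C\bar\gamma(|p|+\bar\gamma),\qquad |p^+|\le C(|p|+\bar\gamma).
\end{equation}

Let $\gamma_0\le1$ be chosen below, and consider $J$ consecutive steps starting from a point with $|p(0)|\ge\bar\gamma/\gamma_0$. Along these steps, $|p(i)|\le C|p(0)|$. With $U=\max_{i<J}|u(i)|$, we have $p_j(i)=\lambda_j^ip_j(0)+O(U+\bar\gamma)$. Therefore
\[
\sum_j\alpha_j\lambda_j^{i+1}p_j(0)=O(U+\bar\gamma),\qquad 0\le i<J .
\]
The Vandermonde matrix of the $\lambda_j$ is invertible, so $|p(0)|\le C(U+\bar\gamma)$. For small $\gamma_0$, this gives $U\ge c|p(0)|$. Since also $\bar\gamma\le\gamma_0\min(|p(0)|,1)$, summing \eqref{eq:diss} yields
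\[
|p(J)|^2\le|p(0)|^2-(c-C\epsilon_1-C\gamma_0)\,\psi(|p(0)|),
\]
where $c$ and $C$ do not depend on $\epsilon_1$ or $\gamma_0$. Fix these two parameters so that the coefficient is positive.

The sequence $|p(iJ)|^2$ thus decreases by a fixed multiple of $\psi(|p(iJ)|)$ whenever $|p(iJ)|\ge\bar\gamma/\gamma_0$. Otherwise, the second inequality of \eqref{eq:diss} gives $|p((i+1)J)|\le C\bar\gamma$. Both conclusions follow at the times $iJ$, and the same inequality extends them to the intermediate times. \hfill$\square$

\end{document}
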